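# Sharp Expansivity Thresholds for Spiked Matrix Recovery with Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cocola, Hand and Voroninski proved that rank-one matrix recovery under a depth-$d$ ReLU prior has a benign least squares landscape. They require Gaussian weight matrices, allow arbitrary dependence between the layers, and ask each layer to be roughly $d^{192}$ times wider than the previous one. For independent layers, expansion has since been shown to be unnecessary. We prove that in the original generality it is necessary, and that the correct factor is $d^6$. Expansion by $Cd^6$ gives a benign landscape for every joint law of the layers. With expansion by $cd^6$, networks with exactly Gaussian layers can have spurious local minima for most spikes. If the expansion factor does not grow with the depth, such networks can simulate any ReLU generator. Under a standard cryptographic assumption, they then have a computational-to-statistical gap of arbitrary polynomial size. The results cover both the Wishart and the Wigner model.

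## 1 Introduction

We consider the estimation of a vector $y_\star\in\mathbb R^n$ from one of two noisy rank-one observations.

- In the **Spiked Wishart Model**, $Y=u y_\star^\top+\mathcal Z\in\mathbb R^{N\times n}$, where all entries of $u$ and $\mathcal Z$ are independent standard Gaussians.
- In the **Spiked Wigner Model**, $Y=y_\star y_\star^\top+\nu\mathcal H$, where $\mathcal H$ is a GOE matrix with off-diagonal variance $1/n$. Here we write $N=n/\nu^2$.

The spike is $y_\star=G(x_\star)$ for a known network
$$G(x)=\mathrm{relu}(W_d\cdots\mathrm{relu}(W_1x)\cdots),\qquad W_i\in\mathbb R^{n_i\times n_{i-1}},\quad n_0=k,\quad n_d=n .$$

Cocola, Hand and Voroninski [1] showed that if the $W_i$ are Gaussian and expansive, then least squares has no spurious critical points outside two small balls and the origin. Their sample size is linear in $k$, up to logarithms and powers of $d$. This contrasts with Sparse PCA, where efficient methods appear to need quadratically many samples.

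As remarked in [1], the theorem does not need the layers to be independent. This matters for its interpretation. The motivation given for Gaussian weights is that the weight matrices of trained networks look Gaussian, and training gives no reason to expect independence. The cost is an expansion factor $n_i/n_{i-1}$ of order $d^{192}$, up to logarithms. Later work removed expansivity, but only for independent layers [6, 7].

This paper determines how much expansion the original statement needs. It also shows that the absence of a computational-to-statistical gap depends on this hypothesis.

### 1.1 Problem formulation and main results

Following [1], we study the loss
$$f(x)=\tfrac14\|G(x)G(x)^\top-M\|_F^2,$$
with $M=Y^\top Y/N-I$ in the Wishart model and $M=Y$ in the Wigner model.

A **Gaussian coupling** is any joint law of $(W_1,\dots,W_d)$ under which each $W_i$ has i.i.d. $\mathcal N(0,2/n_i)$ entries. This scaling differs from that of [1] only by removing the factors $2^d$.

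**Theorem 1 (Informal).** *Consider networks with $n_i\ge\gamma n_{i-1}$ for all $i$.*

*A. If $\gamma\ge Cd^6$, then for every Gaussian coupling and small enough noise, all nonzero critical points of $f$ are close to $x_\star$ or to a negative multiple of it.*

*B. If $\gamma\le cd^6$, there are widths and a Gaussian coupling for which $f$ has spurious local minima far from both points. This holds for most $x_\star$, with or without noise.*

*C. If $\gamma$ is any constant, Gaussian couplings can simulate arbitrary ReLU generators. Assuming pseudorandom generators computable by constant-depth threshold circuits, for every $p$ there is an instance of depth $O(\log k)$ on which least squares has error $O(\sqrt{k\log^2k/N})$, while every polynomial-time estimator has error at least $\sqrt{k^p/N}$.*

The exponent $192$ can therefore be lowered to $6$ and no further. In our examples each layer is exactly Gaussian, and each $W_i$ is independent of $(W_1,\dots,W_{i-2})$. No test applied to a single layer can distinguish them from independent Gaussian networks.

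## 2 Related work

**Expansivity in recovery with generative priors.** Hand and Voroninski [3] introduced the expansive Gaussian model and the Weight Distribution Condition (WDC). These were applied to denoising in [4] and to spiked matrices in [1], and [2] proved convergence of a gradient method for the latter problem. The WDC concerns one layer at a time, which is why these analyses tolerate dependence.

Daskalakis, Rohatgi and Zampetakis [5] proved the WDC with constant $\epsilon$ at aspect ratio $O(\epsilon^{-2}\log(1/\epsilon))$. This removes the factor $\log n_i$ from the expansion but leaves the power of $d$. Their lower bound is that one layer must expand by a factor of about $2$ to be invertible. We know of no earlier lower bound on the expansion factor that grows with the depth. Joshi, Li, Plan and Yılmaz [6] and Cocola [7] allow non-expansive networks with independent layers. In particular, [7] treats spiked matrices with widths $k\,\mathrm{poly}(d)$, up to logarithms. Our results show that independence cannot be dropped there.

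We use the arc-cosine kernel [8] and the known decay of angles with depth [3, 9]. Matzberger and Prochno [10] recently derived from this decay the optimal error for inverting networks with independent layers under adversarial noise. The question of how small the WDC constant must be parallels the one asked about restricted isometry in [11].

**Computational-to-statistical gaps and planted weights.** Evidence for the gap in Sparse PCA goes back to [12]. Aubin et al. [13] found no gap for the independent random networks that they analyzed. Inversion is NP-hard for unrestricted weights [14].

Two ideas that we use are borrowed. A transposed Gaussian matrix approximately inverts a ReLU layer, as observed by Arora, Liang and Ma [15]. Deriving hardness from cryptographic functions computed by shallow circuits is classical [16]. In a related spirit, Goldwasser et al. [17] hide backdoors in weights that are computationally indistinguishable from Gaussian. In our setting the weights are exactly Gaussian, and the structure lies in their coupling.

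## 3 Rank-one matrix recovery under dependent Gaussian layers

**Assumption 1.** The widths are nondecreasing, $d\ge2$, and the weights are drawn from a Gaussian coupling. We set
$$\tau_i=\sqrt{n_{i-1}/n_i},\qquad S=\sum_{i=1}^d i^2\tau_i .$$

Let $G_i$ be the network formed by the first $i$ layers, with $G_0(x)=x$. Put $W_{+,x}=\mathrm{diag}(Wx>0)W$ and $\Lambda_x=(W_d)_{+,G_{d-1}(x)}\cdots(W_1)_{+,x}$, so that $G(x)=\Lambda_xx$. Write $M=y_\star y_\star^\top+H$. As in [1], we measure the noise by a number $\omega$ such that
$$\|\Lambda_x^\top H\Lambda_x\|\le\omega\quad\text{for all }x. \tag{1}$$
In both spiked models, Lemma 4 gives $\omega=O(\sqrt{kd\log n/N})$ when the $\Lambda_x$ have bounded norm.

A point is *critical* if its Clarke subdifferential $\partial f(x)$ contains $0$. Every other point has a direction of strict descent. Define $\kappa$ and $g$ by
$$\kappa(\cos\theta)=\cos g(\theta)=\frac{(\pi-\theta)\cos\theta+\sin\theta}{\pi},\qquad 0\le\theta\le\pi,$$
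and let $\rho_d=\kappa^{\circ d}(-1)\in[1/\pi,1]$.

**Theorem 2 (Sufficient expansion).** *There are absolute constants $c_1,C_1>0$ such that the following holds. Let Assumption 1 hold with $S\le c_1$. With probability at least $1-e^{-k}$, for every unit $x_\star$ and every symmetric $H$ satisfying (1) with $\omega\le c_1d^{-3}$, each nonzero critical point $x$ of $f$ satisfies*
$$\|x-x_\star\|+\|G(x)-y_\star\|\le C_1\omega\qquad\text{or}\qquad\|x+\rho_dx_\star\|\le C_1\sqrt{S+d^3\omega}.$$

The hypothesis holds when $n_i\ge Cd^6n_{i-1}$ for all $i$. The next theorem shows that the conclusion can fail once the second half of the same sum is large.

**Theorem 3 (Necessary expansion).** *There are absolute constants $d_0,C_2$ such that the following holds. Let $d\ge d_0$ and $k\ge2$, and let the widths be nondecreasing with*
$$n_1\ge C_2kd^{11},\qquad\sum_{d/2<i\le d}i^2\tau_i\ge C_2 .$$
*Fix a unit vector $x_0$, and let $\mathcal C_\pm$ be the closed cone of half-angle $3\pi/d$ around $\pm x_0$. There is a Gaussian coupling for which, with probability at least $1-e^{-k}$, the following statements hold for every unit $x_\star$ with $|\langle x_\star,x_0\rangle|\le1/2$, every symmetric $H$ satisfying (1) with $\omega\le d^{-3}$, and both signs.*

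*A. $f(\pm x_0)<f(x)$ for every $x$ on the boundary of $\mathcal C_\pm$.*

*B. $f$ has a local minimizer, which is not global, within distance $10/d$ of $\pm x_0$.*

*C. $\|G(x)-y_\star\|\ge9/d$ for every $x\in\mathcal C_\pm$.*

The condition on the sum holds when $n_i\le cd^6n_{i-1}$ for $i>d/2$. The first layer may be arbitrarily wide, so the obstruction concerns the ratios of the widths and not their size. By the AM–GM inequality, violating the condition on the sum requires $n\ge(cd)^{3d}n_1$.

The coupling does not depend on $x_\star$, and a uniformly random $x_\star$ is covered with probability at least $1-2e^{-k/8}$. Algorithm 1 of [1] descends from an initial point and from its negative. By parts A and C, no continuous descent path from either $x_0$ or $-x_0$ recovers the spike. We make no claim about random initialization.

The two theorems also determine the critical WDC constant. The main theorem of [1] assumes $\epsilon\lesssim d^{-96}$, and its deterministic version assumes $\epsilon\lesssim d^{-32}$. Proposition 1 below needs only $\epsilon\le cd^{-3}$. On the other hand, by Lemma 3, the networks of Theorem 3 with expansion factor $\lfloor cd^6\rfloor$ satisfy the WDC with $\epsilon=O(d^{-3})$.

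At constant expansion, Gaussian layers can reproduce any generator around a fixed ray.

**Theorem 4 (Simulation).** *Fix an integer $\gamma\ge1$. Let $F(x)=\mathrm{relu}(A_L\cdots\mathrm{relu}(A_1x)\cdots)$ map $\mathbb R^k$ to $\mathbb R^m$, with $\|A_l\|\le1$ and all widths, including $k$, at most $\bar m$. Let $0<\eta\le1/2$. There are a depth $d\le C_\gamma(L+\log(1/\eta))$ and numbers $1\le b\le a\le2^d$ with the following property.*

*If $n_1\ge C^d\bar m$ and $n_i=\gamma n_{i-1}$ for $i\ge2$, one can sample in polynomial time a network from a Gaussian coupling, together with a matrix $[e,U]\in\mathbb R^{n\times(1+m)}$ with orthonormal columns, such that with probability at least $1-e^{-k}$,*
$$\big\|G(x)-a\|x\|e-b\,UF(x)\big\|\le\eta\,b\,\|x\|\qquad\text{for all }x\in\mathbb R^k .$$

**Assumption 2.** For every integer $p$ there is a polynomial-time samplable family of circuits $\mathsf P:\{0,1\}^{k-1}\to\{0,1\}^{k^p}$ with two properties. The circuits have constant depth and polynomial size, and use threshold gates with polynomially bounded integer weights. Given $\mathsf P$, every probabilistic polynomial-time test has advantage $o(1)$ in distinguishing its output on a uniform seed from a uniform string.

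This follows, for example, from the decisional Diffie–Hellman assumption [18].

**Theorem 5 (Computational-to-statistical gap).** *Let Assumption 2 hold and fix integers $\gamma,p\ge1$. As $k\to\infty$, there are Gaussian couplings with $n_i\ge\gamma n_{i-1}$, $d=O(\log k)$ and $n=k^{O(1)}$, a random $x_\star$, and $N=k^{O(1)}$, such that in both spiked models each of the following holds with probability $1-o(1)$.*

*A. $\|y_\star\|=1+o(1)$, and every global minimizer $x$ of $f$ satisfies $\|G(x)-y_\star\|=O(\sqrt{k\log^2k/N})$.*

*B. Any given polynomial-time estimator $\tilde y$, with access to the data and all the weights, has $\|\tilde y-y_\star\|\ge\sqrt{k^p/N}$.*

Since $d=O(\log k)$, no power of the depth can absorb this gap. The gap occurs at a polynomially small target accuracy, because the range of $G$ is close to one ray. We do not determine the exact expansion factor at which it disappears.

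### 3.1 Proofs outline and techniques

The exponent $6$ has a short explanation. After $i$ layers, the images of well-separated inputs make an angle of order $1/i$, and the cosine of this angle has slope of order $i^{-3}$ as a function of the input. A Gaussian layer distorts some directions by a relative amount $\tau_i$, and none by much more. This can change the slope by $\tau_i/i$, which is a relative change of $i^2\tau_i$. Dependence allows these changes to be aligned across layers. Their sum reaches order one when $\tau_i\asymp d^{-3}$.

For Theorem 2, we integrate the WDC along segments, so that the error in each layer is proportional to the current angle. For Theorem 3, we align a contracting direction of selected layers with the chord between the images of $x_0$ and $-x_0$. This pulls both images toward those of the remaining inputs.

For Theorem 4, a few rows of each even layer are built from the transpose of the preceding layer. These rows evaluate $F$ at small amplitude. We also enlarge the component common to all inputs, so that the other neurons act almost linearly, and then amplify $F$ until it dominates their variation.

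## 4 Two couplings of Gaussian layers

A *fresh* random variable is independent of everything drawn before it. We write $\hat v=v/\|v\|$.

### 4.1 Contracting one direction

Choose a set $I\subset\{2,\dots,d\}$ with no two consecutive elements, and numbers $\beta_i\in[0,\tau_i/4]$ for $i\in I$. Layers outside $I$ are fresh.

**Algorithm 1** (layer $i\in I$).

1. Let $w_i$ be the unit vector along $G_{i-2}(x_0)-G_{i-2}(-x_0)$, or a fixed unit vector if this difference vanishes. Put $\xi=W_{i-1}w_i/\sqrt2$.
2. Choose $\phi\in[\pi/4,\pi/2]$ with $\tau_i\sin\phi\cos\phi-\frac12\tau_i^2\cos^2\phi=\beta_i$.
3. Draw a fresh $\zeta\sim\mathcal N(0,I/n_{i-1})$. Put $v=\cos\phi\,\zeta+\sin\phi\,\xi$ and $\bar v=\sin\phi\,\zeta-\cos\phi\,\xi$.
4. Draw a fresh Gaussian layer $\tilde W$. With $P=I-\hat v\hat v^\top$ and $u=\tilde W\hat v/\|\tilde W\hat v\|$, return
$$W_i=\tilde W+u\,(\sqrt2\,\tau_i\bar v-\tilde W^\top u)^\top P .$$

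Step 2 is possible because the left side is at least $\tau_i/4$ at $\phi=\pi/4$ and is zero at $\phi=\pi/2$.

This is a Gaussian coupling. Given the layers up to $i-2$, the vectors $\xi,\zeta$ are independent $\mathcal N(0,I/n_{i-1})$, and hence so are $v,\bar v$. Condition further on $v$ and $\tilde W\hat v$. Then $u^\top\tilde WP$ is $\mathcal N(0,2P/n_i)$ and independent of $(I-uu^\top)\tilde WP$. Step 4 replaces it by $\sqrt2\tau_i\bar v^\top P$, which is independent of $\tilde W$ and has the same law.

### 4.2 Evaluating another network

Let $\tau=\gamma^{-1/2}$ and $\mu=\sqrt{1+\tau^2}$. We build the network in blocks of two layers. Along the way we maintain a *frame* $V$, meaning a matrix with orthonormal columns. It reads the current output as $(t,r)=V^\top G_i(x)$, where $t$ is the first coordinate.

For a fresh matrix $W$, put $\Xi=WV$, and let $D$ be the diagonal indicator matrix of the positive entries in the first column of $\Xi$. Define
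$$\mathrm{push}(W,V)=D\Xi\,(\Xi^\top D\Xi)^{-1/2},$$
taking any frame if the inverse does not exist. In the first layer, $\Xi$ is instead a fresh Gaussian column followed by $W_1$. This corresponds to the initial reading $(t,r)=(0,x)$.

**Algorithm 2** (layers $i-1$ and $i$, given $V$ and a matrix $A$ with $\|A\|\le1$).

1. Draw a fresh $W_{i-1}$ and put $\Xi=W_{i-1}V$.
2. Draw fresh $Z$ and $W'$ with i.i.d. $\mathcal N(0,2/n_{i-1})$ and $\mathcal N(0,2/n_i)$ entries, respectively. Set
$$W_i=\begin{bmatrix}\tau\big(A\,\Xi^\top+(I-AA^\top)^{1/2}Z^\top\big)\\ W'\end{bmatrix}.$$
3. Let $o$ denote the output of the upper neurons. Let $(t'',r'')$ denote the reading of the lower neurons by $\mathrm{push}(W',\mathrm{push}(W_{i-1},V))$. Define the new frame by the table.

| Block | $A(t,r)$ | New reading |
|---|---|---|
| I | $t$ | $\big((t''+\tau o)/\mu,\ r''\big)$ |
| II$_l$ | $A_lr$ | $(t'',\ o)$ |
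| III | $r$ | $\big(t'',\ (r''+\tau o)/\mu\big)$ |

Each new frame is orthonormal, since the upper and lower neurons are disjoint. Given the earlier blocks, $\Xi$ has i.i.d. Gaussian entries. The columns of the upper part of $W_i$ are therefore independent Gaussians with covariance $(2\tau^2/n_{i-1})I=(2/n_i)I$. So this is also a Gaussian coupling.

The simulating network consists of $J$ blocks of type I, then II$_1,\dots,$II$_L$, then $T$ blocks of type III. The numbers $J$ and $T$ are chosen in Section B.3.

## A Landscape analysis under deterministic conditions

A matrix $W$ satisfies the **WDC** with constant $\epsilon$ if $\|W_{+,x}^\top W_{+,y}-Q_{x,y}\|\le\epsilon$ for all nonzero $x,y$. Here $Q_{x,y}$ is the mean of $W_{+,x}^\top W_{+,y}$ for a Gaussian layer. By [3], in our scaling, unit vectors $x,y$ at angle $\theta$ satisfy
$$Q_{x,x}=I,\qquad Q_{x,y}\,y=(1-\theta/\pi)\,y+(\sin\theta/\pi)\,x .$$

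**Proposition 1.** *Let $d\ge2$, and suppose that each $W_i$ satisfies the WDC with constant $\epsilon_i$. If $\sum_i i^2\epsilon_i$ is below a small absolute constant, then the conclusion of Theorem 2 holds deterministically, with this sum in place of $S$.*

### A.1 Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. The constants implicit in $O(\cdot)$ and $\asymp$ are absolute, except in Theorem 5 and its proof. Matrix norms are spectral unless marked otherwise.

We have $\kappa'(\cos\theta)=1-\theta/\pi$. We extend $\kappa$ by $0$ below $-1$ and by the identity above $1$, so that it is nondecreasing and $1$-Lipschitz on $\mathbb R$.

### A.2 Preliminaries

Put $R(x)=\|G(x)\|$ and $h(x)=G(x)^\top HG(x)$. Where $R\neq0$, define
$$\psi(x)=\|y_\star\|^2\cos^2\angle(G(x),y_\star)+h(x)/R(x)^2 .$$
This function is constant on rays, and expanding the square gives
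$$f=\tfrac14(R^2-\psi)^2-\tfrac14\psi^2+\tfrac14\|M\|_F^2. \tag{2}$$
By (1), $|h(x)|\le\omega\|x\|^2$, and $\|\nabla h(x)\|\le2\omega\|x\|$ almost everywhere.

**Lemma 1.** *Let $\theta_0\in(0,\pi]$, and let $\theta_i=g(\theta_{i-1})(1+\delta_i)\le\pi/2$ for $i\ge1$, with $\sum|\delta_i|\le1/2$. Then*
$$\theta_i\asymp\frac{\theta_0}{1+i\theta_0},\qquad\prod_{j=1}^{i-1}\Big(1-\frac{\theta_j}\pi\Big)\asymp(1+i\theta_0)^{-3}.$$
*If all $\delta_i=0$, then $1/\theta_i=1/\theta_0+i/(3\pi)+O(\log(2+i))$.*

*Proof.* From $\cos g(\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$, we get $0<g(\theta)<\theta$ on $(0,\pi]$ and $g(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. Hence $1/g(\theta)-1/\theta$ equals $1/(3\pi)+O(\theta)$ and lies between two positive constants.

Iterating gives $1/\theta_i\asymp1/\theta_0+i$. Summing the $O(\theta_j)$ terms then gives the last claim. Finally,
$$\log(1-\theta_j/\pi)=3\log(\theta_{j+1}/\theta_j)+O(\theta_j^2+|\delta_{j+1}|).$$
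The errors have bounded sum, so the product is of order $(\theta_i/\theta_1)^3$. ∎

**Lemma 2.** *Let $W$ satisfy the WDC with $\epsilon\le c$. Let $x,y$ be unit vectors at angle $\theta$, and let $t\perp x$. Put $p=\mathrm{relu}(Wx)$, $q=\mathrm{relu}(Wy)$ and $t'=(I-\hat p\hat p^\top)W_{+,x}t/\|p\|$. Then*
$$\angle(p,q)=g(\theta)(1+O(\epsilon)),\qquad\|t'\|\le(1+C\epsilon)\|t\|,$$
$$\langle t',\hat q\rangle=(1-\theta/\pi)\langle t,y\rangle+O(\epsilon\theta\|t\|).$$

*Proof.* The WDC gives $\|W_{+,x}^\top W_{+,x}-I\|\le\epsilon$, and likewise for $y$. This proves the bound on $\|t'\|$ and shows that $\|p\|,\|q\|=1+O(\epsilon)$.

With $x_s=x+s(y-x)$, we have
$$\Delta:=q-p=\int_0^1W_{+,x_s}(y-x)\,ds .$$
The same identity holds for a Gaussian matrix. Applying the WDC under the integral signs compares the next two quantities with their Gaussian means:
$$W_{+,x}^\top\Delta=Q_{x,y}y-x+O(\epsilon\theta),\qquad\|\Delta\|^2=2-2\cos g(\theta)+O(\epsilon\theta^2).$$

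In $\|q\|^2-\|p\|^2=\|\Delta\|^2+2\langle x,W_{+,x}^\top\Delta\rangle$ the main terms cancel, so $\|q\|-\|p\|=O(\epsilon\theta)$. Now use
$$\|p\|\|q\|\,\|\hat p-\hat q\|^2=\|\Delta\|^2-(\|q\|-\|p\|)^2$$
and $g(\theta)\asymp\theta$. They give $\|\hat p-\hat q\|=2\sin(g(\theta)/2)(1+O(\epsilon))$. Both $\angle(p,q)$ and $g(\theta)$ are at most $\pi/2$, so the first claim follows.

Since $t'\perp p$,
$$\|p\|\|q\|\langle t',\hat q\rangle=\langle t,W_{+,x}^\top\Delta\rangle-\langle W_{+,x}t,\hat p\rangle\langle\hat p,\Delta\rangle .$$
The first term is $(1-\theta/\pi)\langle t,y\rangle+O(\epsilon\theta\|t\|)$. In the second, $\langle W_{+,x}t,\hat p\rangle=O(\epsilon\|t\|)$ and $\|\Delta\|=O(\theta)$. Dividing by $\|p\|\|q\|$ adds an error of the same order, because $|\langle t,y\rangle|\le\theta\|t\|$. ∎

### A.3 Proof of Proposition 1

In this proof $S=\sum i^2\epsilon_i$. The WDC gives $R(x)=(1+O(S))\|x\|$ and $\|\Lambda_x\|\le2$. Let $\theta_i=\angle(G_i(x),G_i(x_\star))$. By Lemma 2 and the Lipschitz property of $\kappa$,
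$$\cos\theta_d=\kappa^{\circ d}(\cos\theta_0)+O(S)\ge1/4. \tag{3}$$

**The angular derivative.** Let $x$ be a unit vector with $0<\theta_0<\pi$ at which the activation pattern is locally constant. Let $t_0$ be the unit tangent vector at $x$ pointing toward $x_\star$. Let $t_i$ be the derivative of $G_i/\|G_i\|$ along $t_0$, and let $b_i$ be the derivative of $\cos\theta_i$ along $t_0$.

Then $b_0=\sin\theta_0$. Lemma 2 gives $\|t_i\|\le2$ and
$$b_i=(1-\theta_{i-1}/\pi)\,b_{i-1}+O(\epsilon_i\theta_{i-1}).$$
Let $\Pi_i=\prod_{j=1}^{i-1}(1-\theta_j/\pi)$. Lemma 1 gives $\theta_{i-1}/\Pi_i\le Ci^2\theta_0$, so
$$b_d/\Pi_d=(1-\theta_0/\pi)\sin\theta_0+O(\theta_0S).$$
The main term is at least $c\,\theta_0(\pi-\theta_0)^2$. The noise part of $\psi$ has gradient $O(\omega)$. Together with (3), this shows that whenever $(\pi-\theta_0)^2>CS$,
$$\langle\nabla\psi(x),t_0\rangle\ge\frac{c\,\theta_0(\pi-\theta_0)^2}{(1+d\theta_0)^3}-C\omega. \tag{4}$$

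**Critical points.** The activation pattern is locally constant on a set of full measure. On that set,
$$\nabla f=R(R^2-\psi)\nabla R-\tfrac12R^2\nabla\psi,\qquad\langle\nabla f(x),x\rangle=R^2(R^2-\psi).$$
The subdifferential is the convex hull of the limits of these gradients. The last expression is continuous, so every nonzero critical point has $R^2=\psi$.

At such a point the term containing $\nabla R$ vanishes in the limit. Both $t_0$ and the right side of (4) are continuous for $0<\theta_0<\pi$. If (4) applied and its right side were positive, every subgradient would have a negative inner product with $t_0$. A critical point must therefore satisfy
$$(\pi-\theta_0)^2\le CS\qquad\text{or}\qquad\theta_0(\pi-\theta_0)^2\le C\omega(1+d\theta_0)^3 .$$
This is also trivially true for $\theta_0\in\{0,\pi\}$. Separating $\theta_0\le1/d$ from $\theta_0>1/d$ leaves two cases.

*Small angle: $\theta_0\le C\omega$.* Then $\theta_d\le C\omega$ and $R^2=\psi=\|y_\star\|^2+O(\omega)$, so $\|G(x)-y_\star\|\le C\omega$. Since $G$ is $2$-Lipschitz, $R(\hat x)=\|y_\star\|+O(\omega)$. Thus $\|x\|=R(x)/R(\hat x)=1+O(\omega)$, and $\|x-x_\star\|\le C\omega$.

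*Large angle: $(\pi-\theta_0)^2\le C(S+d^3\omega)$.* By (3), $\cos\theta_d=\rho_d+O(S+d^3\omega)$. Hence $\|x\|^2=\psi(x)/R(\hat x)^2=\rho_d^2+O(S+d^3\omega)$. Since $\rho_d\ge1/\pi$, this gives $\|x+\rho_dx_\star\|\le C\sqrt{S+d^3\omega}$. ∎

## B Proofs for the random models

### B.1 The WDC, the noise, and proof of Theorem 2

To match Theorem 3 up to a constant, we remove the logarithm from the bound of [5].

**Lemma 3.** *If $n\ge m$ and $W\in\mathbb R^{n\times m}$ has i.i.d. $\mathcal N(0,2/n)$ entries, then $W$ satisfies the WDC with $\epsilon=C\sqrt{m/n}$, with probability at least $1-e^{-2m}$.*

*Proof.* Let $w_1,\dots,w_n$ be the rows, rescaled to be standard Gaussian. Let $\mathbb P_n$ be their empirical law and $\mathbb P$ their common law. We must bound $\sup|(\mathbb P_n-\mathbb P)(1_E(w)\langle w,u\rangle^2)|$ over unit $u$ and intersections $E$ of two half-spaces. Split $\langle w,u\rangle^2$ at the level $T=C_0\log(en/m)$, where $C_0$ is large.

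*The part above $T$.* By Gaussian concentration and a union bound, with probability at least $1-\frac12e^{-2m}$, every set of $j$ rows has squared spectral norm at most $C(m+j\log(en/j))$. For $j\ge m$ this is at most $Tj$. Therefore, for every $u$,
$$\sum_l(\langle w_l,u\rangle^2-T)_+\le Cm\log(en/m).$$
Also $\mathbb E(\langle w,u\rangle^2-T)_+\le2e^{-T/2}$. This part contributes $O(\sqrt{m/n})$.

*The truncated part.* Write
$$1_E\min(\langle w,u\rangle^2,T)=\int_0^T1\{w\in E,\ \langle w,u\rangle^2>t\}\,dt .$$
For fixed $t$, these sets form a class of VC dimension $O(m)$, and each has probability at most $e^{-t/2}$. For a class of dimension $v$ whose sets have probability at most $p$, [19, Proposition 2.1] gives
$$\mathbb E\sup|\mathbb P_n-\mathbb P|\le C\sqrt{pv\log(e/p)/n}+Cv\log(e/p)/n .$$
Integrating over $t$, the expected supremum of the truncated process is at most $C\sqrt{m/n}+CT^2m/n\le C\sqrt{m/n}$.

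The truncated functions are bounded by $T$ and have variance at most $3$. By Talagrand's inequality in the form of [20], with probability at least $1-e^{-s}$ the supremum is at most twice its mean plus $C\sqrt{s/n}+CTs/n$. Take $s=3m$. ∎

*Proof of Theorem 2.* Since $S<1$, the widths increase strictly, and $\sum_ie^{-2n_{i-1}}\le e^{-k}$. Apply Lemma 3 to each layer and take a union bound, which requires no independence. Then apply Proposition 1. ∎

The next lemma is the counting argument of [1, 4].

**Lemma 4.** *Fix a network with widths at most $n$, where $n\ge2$, and let $\|y_\star\|\le2$ and $N\ge kd\log n$. Let $P_x$ be the projection onto $\mathrm{range}(\Lambda_x)+\mathbb Ry_\star$. In both models, with probability at least $1-e^{-k}$,*
$$\|P_xHP_x\|\le C\sqrt{kd\log n/N}\qquad\text{for all }x .$$

*Proof.* Sauer's lemma, applied layer by layer, shows that there are at most $(n+1)^{kd}$ matrices $\Lambda_x$. The unit sphere in the range of each $P_x$ has a $1/4$-net with at most $9^{k+1}$ points. For a fixed unit $z$, we have $\Pr(|z^\top Hz|>t)\le2e^{-cN\min(t,t^2)}$. A union bound finishes the proof. ∎

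### B.2 Proof of Theorem 3

Let $B$ be a large absolute constant, fixed at the end. We choose $d_0$ and $C_2\ge8B$ after $B$. The constants $c,C$ do not depend on $B$, and $o(1)$ refers to $d\to\infty$.

By hypothesis, $\sum_{i>d/2}\tau_i\ge8Bd^{-2}$. Let $I$ consist of the indices in $(d/2,d]$ of the parity that carries at least half of this sum. Choose $\beta_i\in[0,\tau_i/4]$ with
$$\sum_{i\in I}\beta_i=Bd^{-2},$$
and run Algorithm 1.

For unit $x,x'$ put $K_i(x,x')=\langle G_i(x),G_i(x')\rangle$. Put $\ell_i(x)=\langle w_i,G_{i-2}(x)\rangle$ for $i\in I$, and $\beta_i=\ell_i=0$ otherwise. For a kernel $K$ with positive diagonal, define
$$\mathcal A[K](x,x')=\sqrt{K(x,x)K(x',x')}\;\kappa\Big(\frac{K(x,x')}{\sqrt{K(x,x)K(x',x')}}\Big).$$
A fresh layer applied to vectors with Gram kernel $K$ produces the expected Gram kernel $\mathcal A[K]$.

**Lemma 5.** *With probability at least $1-e^{-k}$, for all $i$ and all unit $x,x'$,*
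$$\big|K_i(x,x')-\mathcal A[K_{i-1}-\beta_i\,\ell_i\otimes\ell_i](x,x')\big|\le d^{-5}. \tag{5}$$

*Proof.* First fix $x,x'$. We prove (5), with half the error, for the pairs $(x,x)$, $(x,x')$ and $(x',x')$ by induction on $i$. The earlier steps keep all squared norms in $[1/2,2]$, since step $j$ changes them by at most $2\beta_j+d^{-5}$. Near this range, $\mathcal A$ is a Lipschitz function of the three kernel values.

Let $\delta=cd^{-5}$, and write $\approx$ for an error $O(\delta)$. Each probabilistic estimate below follows from Bernstein's inequality and fails with probability at most $Ce^{-c\delta^2n_1}$. For a fresh layer, (5) is such an estimate.

For $i\in I$, put $p=G_{i-1}(x)$ and $\ell=\ell_i(x)$. A Gaussian layer satisfies $\mathbb E\langle Ww,\mathrm{relu}(Wz)\rangle=\langle w,z\rangle$. Hence
$$\langle\xi,p\rangle\approx\ell/\sqrt2,\qquad\|\xi\|\approx\|\zeta\|\approx1,\qquad\langle\zeta,\xi\rangle\approx\langle\zeta,p\rangle\approx0 .$$
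It follows that $\langle\hat v,p\rangle\approx\ell\sin\phi/\sqrt2$ and $\langle\bar v,Pp\rangle\approx-\ell\cos\phi/\sqrt2$.

Next, $\|\tilde W\hat v\|\approx\sqrt2$. Also $u^\top\tilde WPp\approx0$, because $u$ is independent of $\tilde WP$ given $v$ and $p$. Therefore
$$W_ip\approx\tilde Wz,\qquad\text{where}\quad z=p-\frac{\tau_i\,\ell\cos\phi}{\sqrt2}\,\hat v .$$
Define $z'$ from $x'$ in the same way. By the choice of $\phi$,
$$\langle z,z'\rangle\approx K_{i-1}(x,x')-\beta_i\ell_i(x)\ell_i(x').$$
The vectors $z,z'$ are independent of $\tilde W$, so the estimate for a fresh layer completes the induction.

Finally, all the $W_i$ have norm at most $C$, outside an event of probability $de^{-cn_1}$. The maps $G_i$ are then $C^d$-Lipschitz. It thus suffices to have the estimate on a net of the sphere with mesh $C^{-d}$, for a larger $C$. Such a net has $e^{Ckd}$ points. The union bound succeeds because $\delta^2n_1\ge cC_2kd$. ∎

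The rest of the argument is deterministic and assumes (5). Let
$$q_i(x,x')=\cos\angle(G_i(x),G_i(x')),\qquad\bar q_i(x,x')=\kappa^{\circ i}(\langle x,x'\rangle).$$

**Step 1: the perturbation is small.** We prove by induction that, for all unit pairs,
$$|K_i-\bar q_i|\le d^{-3}. \tag{6}$$
This is clear for $i=0$. Suppose that it holds below $i$, and take $j\in I$ with $j\le i$. Then
$$\ell_j(x)=\frac{K_{j-2}(x,x_0)-K_{j-2}(x,-x_0)}{\|G_{j-2}(x_0)-G_{j-2}(-x_0)\|}. \tag{7}$$
Since $j>d/2$, Lemma 1 and (6) show that the numerator is $O(d^{-2})$ and the denominator is at least $c/d$. Thus $|\ell_j|\le C/d$. They also give $1-q_{j-1}\le Cd^{-2}$.

Put $\lambda=\ell_j(x)/\|G_{j-1}(x)\|$, and define $\lambda'$ from $x'$. The normalized value of the perturbed kernel is
$$\frac{q_{j-1}-\beta_j\lambda\lambda'}{\sqrt{(1-\beta_j\lambda^2)(1-\beta_j\lambda'^2)}}=q_{j-1}+\frac{\beta_j}2\big(\ell_j(x)-\ell_j(x')\big)^2+O(\beta_jd^{-4}).$$
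By (5), for every $j\le i$, including $j\notin I$,
$$q_j=\kappa\Big(q_{j-1}+\frac{\beta_j}2\big(\ell_j(x)-\ell_j(x')\big)^2\Big)+O(d^{-5}+\beta_jd^{-4}). \tag{8}$$
Sum these errors using the Lipschitz property of $\kappa$, and sum the diagonal case of (5). This gives
$$|q_i-\bar q_i|+|K_i(x,x)-1|\le Cd^{-4}+Cd^{-2}\sum_{j\le i}\beta_j\le C(1+B)d^{-4}. \tag{9}$$
For $d\ge d_0$, this proves (6) at level $i$.

**Step 2: the perturbation favors $x_0$.** Let $x$ be a unit vector at angle exactly $3\pi/d$ from $x_0$. Take $j\in I$ and put $V_j=9\pi^2/(2j^2)$. By Lemma 1 and (6), every pair at initial angle at least $\pi/4$ has
$$1-K_{j-2}=(1+o(1))V_j .$$
For the pair $(x,x_0)$, the same lemma gives
$$1-K_{j-2}(x,x_0)=(1+o(1))\,V_j\Big(\frac j{j+d}\Big)^2 .$$
Substituting in (7),
$$\frac{\ell_j(x_0)}{\sqrt{V_j/2}}=1+o(1),\qquad\frac{\ell_j(x_\star)}{\sqrt{V_j/2}}=o(1),\qquad\frac{\ell_j(x)}{\sqrt{V_j/2}}=1-\Big(\frac j{j+d}\Big)^2+o(1).$$
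Since $1/3\le j/(j+d)\le1/2$,
$$\big(\ell_j(x_0)-\ell_j(x_\star)\big)^2-\big(\ell_j(x)-\ell_j(x_\star)\big)^2\ge cd^{-2}.$$

Let $D_j=q_j(x_0,x_\star)-q_j(x,x_\star)$ and $j_0=\lfloor d/2\rfloor$. By Lemma 1, the derivative of $\kappa^{\circ j_0}$ is $O(d^{-3})$ on $[-1,\cos(\pi/4)]$. We have $\|x-x_0\|\le3\pi/d$, and no layer up to $j_0$ is perturbed. The first inequality in (9) therefore gives $|D_{j_0}|\le Cd^{-4}$.

For $j>j_0$, the arguments of $\kappa$ in (8) are at least $1-Cd^{-2}$. The mean value theorem provides $\lambda_j\in[1-C/d,1]$ with
$$D_j\ge\lambda_j\big(D_{j-1}+c\beta_jd^{-2}\big)-C(d^{-5}+\beta_jd^{-4}).$$
Every product of consecutive $\lambda_j$ lies in $[c,1]$. Hence
$$D_d\ge(cB-C)\,d^{-4}. \tag{10}$$

**Step 3: the loss.** On the unit sphere, $R^2=1+O(d^{-3})$ and $\psi=1+O(d^{-2})$. The noise term $h/R^2$ differs between $x$ and $x_0$ by at most $C\omega/d\le Cd^{-4}$. So (10) gives $\psi(x_0)-\psi(x)\ge(cB-C)d^{-4}$. By (2), for every $s\ge0$,
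$$f(sx)-f(x_0)\ge\tfrac14\big(\psi(x_0)^2-\psi(x)^2\big)-\tfrac14\big(R(x_0)^2-\psi(x_0)\big)^2\ge(cB-C)d^{-4}.$$
Fix $B$ so that this is positive. This proves A.

Since $f$ is coercive, its minimum over $\mathcal C_+$ is attained. By A it is attained in the interior, at a local minimizer. There $R^2=\psi$, so the minimizer has norm $1+O(d^{-2})$ and lies within $10/d$ of $x_0$.

For every nonzero $x\in\mathcal C_+$, Lemma 1 and (9) give $\angle(G(x),y_\star)=(3\pi+o(1))/d$. This proves C. It also gives $\psi\le1-cd^{-2}$ on the cone, whereas $\psi(x_\star)\ge1-Cd^{-3}$. By (2), the minimizer is not global, which proves B.

Replacing $x_0$ by $-x_0$ only changes the sign of each $\ell_j$, so the same argument applies to $\mathcal C_-$. ∎

### B.3 Proof of Theorem 4

By homogeneity it suffices to consider unit $x$. The *state* after a block is $(R,t,r)$, where $R$ is the norm of the current output and $(t,r)$ is its reading. The state lies in the convex cone $\{\sqrt{t^2+\|r\|^2}\le R\}$. The initial state is $(1,0,x)$.

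**Step 1: an ideal recursion.** Put $\cos\theta=t/R$. Let $\xi=(\xi_0,\xi_1,\dots)$ be standard Gaussian, and let $\chi\sim\mathcal N(0,R^2)$ be jointly Gaussian with it, with $\mathbb E[\xi\chi]=(t,r)$. Up to scale, $\xi$ is a row of $\Xi$ and $\chi$ is the corresponding pre-activation. Gaussian integration by parts gives
$$2\,\mathbb E[\xi\,\mathrm{relu}(\chi)]=(t,r),\qquad2\,\mathbb E[1_{\xi_0>0}\,\xi\,\mathrm{relu}(\chi)]=\big(R\kappa(t/R),\ (1-\theta/\pi)r\big).$$
Also $2\,\mathbb E[1_{\xi_0>0}\,\xi\xi^\top]=I$ and $2\,\mathbb E\,\mathrm{relu}(\chi)^2=R^2$. Define
$$\Phi(R,t,r)=\big(R,\ R\kappa(t/R),\ (1-\theta/\pi)r\big).$$

The *ideal block* sets $(R,t'',r'')=\Phi(\Phi(R,t,r))$ and $o=\tau\,\mathrm{relu}(A(t,r))$. Its new norm is $(R^2+\|o\|^2)^{1/2}$, and its new reading is given by the table.

The map $\Phi$ preserves the cone, by Bessel's inequality. It is Lipschitz there: $R\kappa(t/R)$ has bounded partial derivatives, $\|\nabla\theta\|\le\sqrt2/(R\sin\theta)$, and $\|r\|\le R\sin\theta$. Each ideal block is therefore a $C$-Lipschitz map between the corresponding cones.

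**Step 2: solving the ideal recursion.** Let $s^2=R^2-t^2$, so that $\|r\|\le s$. Throughout, $t''\ge t\ge0$ and $\theta\le\min(\pi/2,s/t)$.

*Type I.* Here $t_{\rm new}\ge\mu t$ and $R_{\rm new}^2=R^2+\tau^2t^2$. Hence $s$ does not increase, and $R$ grows by a factor of at most $\mu$. The first block gives $t\ge1/(\pi\mu)\ge1/5$. The angles therefore have sum at most $C_\gamma$, and the product of the factors $1-\theta/\pi$ is at least some $c_\gamma>0$. After $J$ blocks,
$$t=a\in[\mu^{J-1}/5,\ \mu^J],\qquad r=b_0x\ \text{ with }\ b_0\in[c_\gamma,1],\qquad s\le1 .$$
The numbers $a$ and $b_0$ do not depend on $x$.

Choose $T$ minimal with $c_\gamma\tau^L\mu^T\ge2^{L+1}/\eta$, and put $\Gamma=\mu^{L+T}$. Then choose $J$ minimal with $\mu^{J-1}/5\ge4(L+T)\Gamma^3$, and put $b=b_0\tau^L\mu^T$. With these choices,
$$d=2(J+L+T)\le C_\gamma(L+\log(1/\eta)),\qquad2^{L+1}/\eta\le b\le\Gamma\le a\le2^d .$$

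*Types II and III.* In each of these blocks, $s_{\rm new}^2\le s^2+\tau^2\|r\|^2\le\mu^2s^2$. Thus $s\le\Gamma$ and $\theta\le\Gamma/a$. Each block increases $t$ by at most $R-t\le\Gamma^2/a$, so at the end $|t-a|\le1$.

After the type II blocks, $r=b_0\tau^LF(x)$ exactly, and $s^2\le2^L$. This vector is nonnegative. A type III block therefore sends $r$ to $\mu\lambda r$ for some $\lambda\in[1-\theta,1]$. It increases $s^2-\|r\|^2$ by at most
$$\mu^2(1-\lambda^2)\|r\|^2\le4\Gamma^3/a .$$
After $T$ such blocks, $\|r-bF(x)\|\le bT\Gamma/a\le1$ and $s^2-\|r\|^2\le2^L+1$. The final ideal state thus satisfies
$$\big(R^2-t^2-\|r\|^2\big)+(t-a)^2+\|r-bF(x)\|^2\le2^L+3. \tag{11}$$

**Step 3: finite widths.** Let $[e,U]$ be the final frame. For the actual state, the left side of (11) equals $\|G(x)-ae-bUF(x)\|^2$.

Fix $x$, and let $p$ be the input to a fresh matrix $W$. Conditionally on the past, each of
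$$\Xi^\top D\Xi,\quad\|\mathrm{relu}(Wp)\|^2,\quad\Xi^\top\mathrm{relu}(Wp),\quad\Xi^\top D\,\mathrm{relu}(Wp),\quad Z^\top\mathrm{relu}(Wp)$$
is a sum of independent subexponential terms. The first four means were computed in Step 1, and the last is zero. For $W'$, the missing rows change the means by a factor $1-O(\bar m/n_1)$.

Apply Bernstein's inequality over nets of spheres in dimension at most $\bar m+1$. For $\sqrt{\bar m/n_1}\le\delta\le c$, outside probability $Ce^{C\bar m-c\delta^2n_1}$, the actual block differs from the ideal block applied to the same state by at most $C\delta R$. By the Lipschitz property, the final actual and ideal states differ by at most $C^d\delta$.

All quantities in (11) are at most $C^d$. Taking $\delta=C^{-d}$ with a larger $C$, the actual left side of (11) is at most $2^L+4$.

As in Lemma 5, $G$ is $C^d$-Lipschitz outside probability $de^{-cn_1}$. Take a union bound over a net of $e^{Ckd}$ points, which is possible because $n_1\ge C^d\bar m$ and $\bar m\ge k$. With probability at least $1-e^{-k}$, every unit $x$ then satisfies
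$$\|G(x)-ae-bUF(x)\|\le\sqrt{2^L+4}+1\le2^{L+1}\le\eta b .$$
The construction uses only Gaussian sampling and matrix operations of polynomial size. ∎

### B.4 Proof of Theorem 5

Constants here may depend on $\gamma$, $p$ and the circuit family. As usual, real numbers are handled to polynomially many digits.

**The instance.** Take $\mathsf P$ with output length $m=k^{p+2}$. For a seed $s\in\{0,1\}^{k-1}$, applying relu to $(2s-\mathbf 1,1)$ gives $(s,1)$. For integer $j$, we have $1\{j\ge1\}=\mathrm{relu}(j)-\mathrm{relu}(j-1)$. Carrying the constant coordinate along, we can therefore compute $\mathsf P$ by a bias-free ReLU network of constant depth and polynomial size.

Rescale its matrices to have norm at most one. This gives a network $F$ and a number $\alpha$ with $k^{-O(1)}\le\alpha\le1/m$ such that
$$F(x_s)=\alpha\,\mathsf P(s),\qquad x_s=(2s-\mathbf 1,1)/\sqrt k .$$

Apply Theorem 4 with $\eta=\alpha$ and a polynomial $n_1\ge\gamma k$. Then $d=O(\log k)$ and $n=k^{O(1)}$. Let $s$ be uniform and independent of the network, and set
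$$x_\star=x_s/a,\qquad\delta=\alpha b/a\le1/m,\qquad N=\lceil1/(k\delta^2)\rceil=k^{O(1)} .$$
With probability $1-o(1)$,
$$\|y_\star-e-\delta\,U\mathsf P(s)\|\le\delta. \tag{12}$$
In particular $\|y_\star\|=1+o(1)$.

**Proof of A.** The range of $G$ is a finite union of closed polyhedral cones, so a global minimizer $x$ exists. Put $y=G(x)$ and $\Delta=yy^\top-y_\star y_\star^\top$. Since $f(x)\le f(x_\star)$ and $\Delta$ has rank at most two,
$$\|\Delta\|_F^2\le2\langle\Delta,H\rangle\le2\sqrt2\,\|\Delta\|_F\,\|P_xHP_x\| .$$
Also $\sqrt2\,\|\Delta\|_F\ge\|y-y_\star\|\,\|y+y_\star\|$, and $\|y+y_\star\|\ge\|y_\star\|$ because both vectors are nonnegative. We have $N\ge m^2/k\ge kd\log n$ for large $k$. Lemma 4 now gives A, since $d\log n=O(\log^2k)$.

**Proof of B.** In both models, the laws of the data for two spikes $y,y'$ of norm at most $2$ have Kullback–Leibler divergence at most $CN\|y-y'\|^2$. This follows from the formula for the divergence between Gaussians.

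Given a polynomial-time estimator, we build a test. On input $\mathsf P$ and $z\in\{0,1\}^m$, it proceeds as follows.

1. Sample $(G,e,U)$ as above.
2. Generate data with spike $e+\delta Uz$, and run the estimator to obtain $\tilde y$.
3. Round $U^\top\tilde y/\delta$ to the nearest $\tilde z\in\{0,1\}^m$. Accept if $\tilde z$ and $z$ differ in at most $m/4$ coordinates.

Suppose first that $z$ is uniform. Given $(\mathsf P,G,e,U)$, the mutual information between $z$ and the data is at most $CN\delta^2m=O(m/k)$. A Hamming ball of radius $m/4$ has measure at most $e^{-m/8}$. By Fano's inequality, the test accepts with probability at most
$$\frac{O(m/k)+\log2}{m/8}=o(1).$$
By Assumption 2, it also accepts with probability $o(1)$ when $z=\mathsf P(s)$.

When $z=\mathsf P(s)$, (12) and Pinsker's inequality show that the generated data are within total variation distance $O(\sqrt N\delta)=o(1)$ of data with spike $y_\star$. Moreover, if $\|\tilde y-y_\star\|\le\delta\sqrt m/5$, then for large $k$,
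$$\|U^\top\tilde y/\delta-z\|\le\sqrt m/5+1\le\sqrt m/4 .$$
Each wrongly rounded coordinate contributes at least $1/4$ to the squared norm, so the test accepts in this case.

On the true data, with probability $1-o(1)$, we therefore have
$$\|\tilde y-y_\star\|>\frac{\delta\sqrt m}5\ge\frac15\sqrt{\frac{k^{p+1}}N}\ge\sqrt{\frac{k^p}N}.\qquad∎$$
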